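# The Final Iterate of Projected SGD on Linear Functions: Dimension Three Is Critical under Bounded Adaptive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The final iterate of stochastic gradient descent (SGD) can be worse than the running average. Liu and Lu (2021) showed that with a fixed step size this does not happen for nearly linear functions in one dimension, whichever bounded unbiased oracle is used. We determine how far this extends for linear functions. With step size $1/\sqrt T$, a convex domain in the unit ball, and bounded noise that may depend on the history, the worst-case expected error is $\Theta(1/\sqrt T)$ for $d\le2$. For $d\ge3$ it is
$$\Theta\left(\frac{\log T}{\sqrt T\,\log(e+(\log T)/d)}\right),$$
which is the rate for arbitrary non-smooth Lipschitz convex functions.

The lower bound holds for every smooth convex function with a nonzero gradient and for all three standard step size schedules, on a polytope chosen for the horizon. In particular, SGD with step size $1/t$ can have error $\Omega(\log T/(T\log\log T))$ when it minimizes a squared Euclidean distance over a polytope in $\mathbb R^3$.

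## 1 Introduction

Projected SGD minimizes a convex function $f$ over a convex set $X\subset\mathbb R^d$ through the update
$$x_{t+1}=\Pi_X(x_t-\eta_t\hat g_t),\qquad t=1,\dots,T,$$
where $\hat g_t$ is an unbiased estimate of a sub-gradient at $x_t$. For Lipschitz functions and step size $1/\sqrt T$, the running average has error $O(1/\sqrt T)$. Practitioners usually return $x_{T+1}$, for which the dimension-free guarantee is weaker by a factor of $\log T$.

Koren and Segal (2020) asked what happens in fixed dimension. Liu and Lu (2021) gave two partial answers. They proved an $\Omega(\log d/\sqrt T)$ lower bound using a maximum of linear functions. They also observed that even linear functions are not easy to analyze, and proved an $O(1/\sqrt T)$ upper bound for nearly linear functions on the line. Beretta, Cesari, Colomboni and Paudice (2026c) have since settled the general problem. With bounded noise and $d\ge2$, the final iterate loses the factor
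$$q_{T,d}=\frac{\log T}{\log\big(e+(\log T)/d\big)}.$$

These lower bounds use non-smooth objectives. It remains possible that the final iterate is optimal whenever the objective is simple enough.

**Question:** *Up to which dimension does the upper bound of Liu and Lu hold for linear functions?*

Passing to the epigraph does not turn a non-smooth example into a linear one, because a projection does not overshoot. With exact gradients, the method decreases a linear objective at every step. Any loss must come from the interaction between the noise and the boundary of $X$.

Our first result is that this interaction costs the full factor $q_{T,d}$ once $d\ge3$. We build a valley with a floor and two slanted walls. The noise can keep the iterate on the floor or bounce it between the walls, and the iterate only feels the slope of the faces it touches. The floor and the walls take turns being steep, so the iterate can climb the valley while always feeling a gentle slope.

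Our second result is that a third dimension is necessary. In the plane the final iterate is optimal on every compact convex domain.

Our contributions are the following.

- For $d\ge3$, every smooth convex $f$ with $\nabla f(0)\ne0$, every noise bound $\sigma>0$, each standard schedule and all large $T$, there are a polytope and an oracle for which the error is $\Omega(\sigma^2\eta_Tq_{T,d})$ with probability at least $1/2$ (Theorem 3.1).
- For linear functions on planar convex domains of diameter $D$, a fixed step size $\eta$ and stochastic gradients bounded by $G$, the expected error is $O(\eta G^2+D^2/(\eta T))$ (Theorem 4.1).

| Work | Rate | Objective | Step size | Dimension |
|---|---|---|---|---|
| Liu and Lu (2021) | $\Omega(\log d/\sqrt T)$ | non-smooth | $1/\sqrt T$, $1/\sqrt t$ | $d\le T$ |
| Liu and Lu (2021) | $O(1/\sqrt T)$ | nearly linear | $\Theta(1/\sqrt T)$ | $d=1$ |
| Beretta et al. (2026c) | $\Theta(q_{T,d}/\sqrt T)$ | non-smooth | $1/\sqrt T$ | $d\ge2$ |
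| This paper | $O(1/\sqrt T)$ | linear | $1/\sqrt T$ | $d\le2$ |
| This paper | $\Omega(q_{T,d}/\sqrt T)$ | linear | $1/\sqrt T$, $1/\sqrt t$ | $d\ge3$ |
| This paper | $\Omega(q_{T,d}/T)$ | $\frac12\Vert x-x^\circ\Vert^2$ | $1/t$ | $d\ge3$ |

*Table 1: Worst-case expected error of the final iterate under bounded noise.*

### 1.1 Related works

Shamir and Zhang (2013) proved the $O(\log T/\sqrt T)$ and $O(\log T/T)$ upper bounds, and Harvey et al. (2019) matched them in dimension $T$. Jain et al. (2019) removed the logarithm with horizon-dependent step sizes. Without noise, the loss for a fixed step size is $\min\{d,\log T\}$ (Beretta et al., 2026b). If only the variance of the noise is bounded, a logarithm appears already on the line (Beretta et al., 2026a).

For smooth strongly convex functions, the final iterate has error $O(1/T)$ if the minimizer is interior (Nemirovski et al., 2009), or more generally if the error is at most quadratic in the distance to the minimizer (Rakhlin et al., 2012). Our lower bound shows that such a hypothesis is needed, even for condition number one.

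Cesari and Colomboni (2026) prove the optimal rate in every fixed dimension, with a fixed step size, when the oracle comes from i.i.d. convex Lipschitz losses. So our lower bound for linear functions cannot hold for i.i.d. noise.

The closest work is Beretta et al. (2026c). Their lower bound also gains a constant in each of many stages and runs on successive blocks of coordinates. They also use the device of cancelling a small bias by a rare correction. What is new here is a construction in which the projection produces the whole gain, together with the planar upper bound. Waiting at the minimizer until shortly before time $T$ is an idea of Liu and Lu.

### 1.2 Organization

Section 2 fixes the model. Section 3 proves the lower bound and Section 4 proves the upper bound in the plane. Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

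**Definition 2.1 (Oracle).** An oracle for a differentiable $f$ returns $\hat g_t$ with $\mathbb E[\hat g_t\mid\text{past}]=\nabla f(x_t)$. Its law may depend on $t$ and on the past. It has *noise at most $\sigma$* if $\|\hat g_t-\nabla f(x_t)\|\le\sigma$ almost surely.

**Definition 2.2 (Normal vector).** A vector $\nu$ is *normal* to $X$ at $p\in X$ if $\langle\nu,p'-p\rangle\le0$ for all $p'\in X$. Equivalently, $\Pi_X(p+\nu)=p$.

The projection $\Pi_X$ is nonexpansive. In particular, it does not increase the distance to any subset of $X$. We use the following result only to show that our lower bound is tight.

**Theorem 2.3 (Beretta et al., 2026c, Theorem 1, bounded noise).** Let $f$ be convex and 1-Lipschitz on a closed convex $X\subset\mathbb R^d$. Suppose that the oracle returns a sub-gradient of norm at most 1 plus conditionally centered noise of norm at most 1, and that $x_1$ is within distance $D$ of a minimizer. For a fixed step size $\eta$,
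$$\mathbb E f(x_{T+1})-\min_Xf\le C\left(\frac{D^2}{\eta T}+\eta(1+q_{T,d})\right).$$

## 3 Main lower bounds

**Theorem 3.1 (Main Result).** Let $d\ge3$. Let $f$ be convex on the unit ball of $\mathbb R^d$, with $\beta$-Lipschitz gradient and $\nabla f(0)\neq0$. Let $\sigma,\gamma>0$, and let $\eta_t$ be one of $\gamma/\sqrt T$, $\gamma/\sqrt t$ and $\gamma/t$.

There is a $T_0$, depending only on $\|\nabla f(0)\|,\beta,\sigma,\gamma$, such that the following holds for every $T\ge T_0$. There are a polytope $X$ in the unit ball, on which $f$ is minimized at $0$, and an oracle with noise at most $\sigma$, for which SGD started at $0$ satisfies
$$\Pr\Big[f(x_{T+1})-\min_Xf\ge c\,\sigma^2\eta_T\,q_{T,d}\Big]\ge\frac12 .$$

The last two rows of Table 1 follow by taking $f$ linear, or $f(x)=\frac12\|x-x^\circ\|^2$ with $\|x^\circ\|=1$.

We first treat a linear function with unit step size and allow the oracle a very small total bias. Section 3.3 removes the bias and deduces the theorem.

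**Proposition 3.2.** Let $n$ exceed an absolute constant, let $d\ge3$, and let $g\in\mathbb R^d$ satisfy $\|g\|\ge1/\log n$. There are a polytope $\mathcal P\ni0$ in the ball of radius $n$, on which $\langle g,\cdot\rangle\ge0$, and random vectors $g_1,\dots,g_n$ with the following properties. Put $p_1=0$, $p_{j+1}=\Pi_{\mathcal P}(p_j-g_j)$ and $\bar g_j=\mathbb E[g_j\mid\text{past}]$. Then:

1. $\|g_j-\bar g_j\|\le6$ for every $j$;
2. $\sum_j\|\bar g_j-g\|\le1/100$ almost surely;
3. $\langle g,p_{n+1}\rangle\ge c\,q_{n,d}$ with probability at least $3/4$.

### 3.1 A three-dimensional valley

We use coordinates $(z,y,h)$ and the objective $\varepsilon h$, where $\varepsilon>0$. Fix an integer $L\ge1$ and put
$$k=256L,\qquad K=k^2,\qquad J=\lceil\varepsilon^{-2}\rceil+10L .$$
Let $r_0>r_1>\dots>r_{2L}$ be integers with $r_i=Kr_{i+1}$ and $r_{2L}\ge2\max\{1,1/\varepsilon\}$. For $1\le i<2L$ let
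$$\pi_i(z)=\frac{r_i-z}{r_i-r_{i+1}}.$$
Define affine functions by $\ell_0=\ell_1=0$ and
$$\ell_{i+1}=\ell_i+\pi_i\quad(i\text{ odd}),\qquad \ell_{i+1}=\ell_i+\pi_i-1\quad(i\ge2\text{ even}).$$
Write $-a_i$ for the slope of $\ell_i$. Summing a geometric series gives $0\le a_i\le2/r_{i-1}\le\min\{1,\varepsilon\}$ for $i\ge1$. Also $\ell_i\le4L$ on $z\ge0$.

Let $M=\max_{i\text{ even}}\ell_i$ and $W=\max_{i\text{ odd}}\ell_i$. The valley is the polytope
$$\mathcal V=\big\{(z,y,h):\ r_{2L}\le z\le r_0,\quad \max\{M(z),\,W(z)+|y|\}\le\varepsilon h\le4L+1\big\}.$$
Thus $M$ describes the floor and $W$ describes the two walls.

**Claim 3.3.** For $1\le i<2L$, on $[r_{i+1},r_{i-1}]$ we have $\ell_i=W$ if $i$ is odd and $\ell_i=M$ if $i$ is even. Moreover $0\le M-W\le1$ on $[r_{2L},r_0]$. At $r_i$ with $i\ge1$, the difference $M-W$ is $0$ for odd $i$ and $1$ for even $i$. Finally, $M(r_1)=0$ and $M(r_{2L})=\ell_{2L}(r_{2L})\ge L$.

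*Proof.* The function $\ell_{i+1}-\ell_{i-1}$ is decreasing and vanishes at $r_i$. This identifies the active pieces of $M$ and $W$. It follows that $M=W=0$ on $[r_1,r_0]$, and that on $[r_{i+1},r_i]$ the difference $M-W$ equals $\pi_i$ for odd $i$ and $1-\pi_i$ for even $i$. Both functions are nonincreasing, so
$$M(r_{2j})=W(r_{2j})+1\ge W(r_{2j-1})+1=M(r_{2j-1})+1\ge M(r_{2j-2})+1.\qquad\square$$

The iterate starts at the minimizer $(r_1,0,0)$. The faces of $\mathcal V$ have normals
$$\nu_i=(-a_i,0,-\varepsilon)\quad(i\text{ even}),\qquad \nu_i^\pm=(-a_i,\pm1,-\varepsilon)\quad(i\text{ odd}).$$

We describe a step from $p$ by a random pair $(p',\nu)$, where $p'\in\mathcal V$ and $\nu$ is normal at $p'$. The oracle returns $p-p'-\nu$, so the next iterate is $p'$. The step is unbiased exactly when
$$\mathbb E[p'-p+\nu]=(0,0,-\varepsilon).\tag{1}$$
The response deviates from its mean by at most the diameter of the support of $p'+\nu$.

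For $i=1,\dots,2L-1$, the iterate travels from $z=r_i$ to $z=r_{i+1}$. Each odd journey is preceded by a rise and followed by a landing. Claim 3.3 shows that all points used below lie in $\mathcal V$ and on the stated faces.

**Rise** (at $z=r_i$, $i$ odd; $J$ steps). The state has $|y|=A$ and $\varepsilon h=W(r_i)+A$, where $A$ starts at $0$. Set $A'=A+1/J$ and $\lambda=1+1/(J\varepsilon^2)\le2$. Draw a sign $\omega$ with mean $y/(A'+\lambda)$. Move to $y'=\omega A'$ and $\varepsilon h'=W(r_i)+A'$, with $\nu=\lambda\nu_i^\omega$.

The last two coordinates of (1) hold, and the first fails by at most $2a_i$. After $J$ steps, $A=1$.

**Travel** (from $r_i$ to $r_{i+1}$; $N^2$ steps, where $N=kr_i$). Put
$$\lambda=\frac{\varepsilon^2}{\varepsilon^2+a_i^2},\qquad b=\lambda a_i,\qquad R=z-r_{i+1}.$$
If $R\ge1$, change $z$ by $\pm1$ with probabilities $(1\pm b)/2$. If $R=0$, increase $z$ by $1$ with probability $b$ and otherwise leave it unchanged. Call the result $z'$.

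- For even $i$, move to $(z',0,\ell_i(z')/\varepsilon)$, with $\nu=\lambda\nu_i$.
- For odd $i$, draw a sign $\omega$ with mean $y/(1+\lambda)$. Move to $(z',\omega,(\ell_i(z')+1)/\varepsilon)$, with $\nu=\lambda\nu_i^\omega$.

Here (1) holds exactly, since $b-\lambda a_i=0$ and $a_ib/\varepsilon+\lambda\varepsilon=\varepsilon$. The journey *fails* if $R$ reaches $N$, or if $R\ne0$ at its end. Until it fails, $z\in[r_{i+1},r_{i-1}]$.

**Landing** (at $z=r_i$, $i$ even; $J$ steps). The height is $\varepsilon h=M(r_i)=W(r_i)+1$ throughout. If $y=\pm1$, then with probability $1/2$ move to $y'=0$ with $\nu=\nu_i$, and otherwise stay with $\nu=\nu_{i-1}^\pm$. If $y=0$, stay with $\nu=\nu_i$.

The last two coordinates of (1) hold, and the first fails by at most $a_i$. The landing *fails* if $y\ne0$ at its end.

In each of these moves the support of $p'+\nu$ has diameter at most $6$. After a failure, the oracle returns the exact gradient forever.

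**Lemma 3.4.** With probability at least $0.92$ nothing fails, and the iterate ends at $(r_{2L},0,M(r_{2L})/\varepsilon)$.

*Proof.* Consider one journey. It starts at $R_0\le N/k$, and $b\le2/r_{i-1}=2/(kN)$. Each increment of $R$ has mean $b$. By optional stopping, $R$ reaches $N$ with probability at most $(R_0+bN^2)/N\le3/k$.

While $0<R<N$, the quantity $R(N-R)$ has drift $b(N-2R)-1\le-1/2$. Hence the exit time $\zeta$ from $(0,N)$, starting at $j$, satisfies $\mathbb E_j\zeta\le2jN$. The probability of never leaving $(0,N)$ during the journey is therefore at most $2R_0N/N^2\le2/k$.

In the remaining way to fail, the walk leaves $0$ for the last time at some step $t$ and then stays in $(0,N)$. This has probability at most
$$\sum_{t\le N^2}b\,\Pr\nolimits_1[\zeta>N^2-t]\le b\,\mathbb E_1\zeta\le4/k .$$

So a journey fails with probability at most $9/k$, and a landing with probability $2^{-J}$. The total is at most $18L/k+L2^{-10L}\le0.08$. $\square$

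**Claim 3.5.** From the end point in Lemma 3.4, $\tau$ steps with the exact gradient decrease the objective by at most $a_{2L}^2\tau$.

*Proof.* Let $p$ be that point and let $g^\circ=(0,0,\varepsilon)$, so that $\|g^\circ+\nu_{2L}\|=a_{2L}$. The first step has length
$$\|\Pi_{\mathcal V}(p-g^\circ)-\Pi_{\mathcal V}(p+\nu_{2L})\|\le a_{2L}.$$
By nonexpansiveness, later steps are no longer. The point $p'$ reached after $\tau$ steps thus satisfies
$$\langle g^\circ,p'-p\rangle\ge\langle g^\circ+\nu_{2L},p'-p\rangle\ge-a_{2L}^2\tau.\qquad\square$$

### 3.2 Linear functions in dimension $d$

*Proof of Proposition 3.2.* Put $\Lambda=\log n$ and $m=\min\{\lfloor d/3\rfloor,\lfloor\Lambda/200\rfloor\}$. Let $L$ be the largest integer with
$$32L\log(256L)\le\Lambda/m.$$
Then $L\ge1$ and $K^{2Lm}\le n^{1/8}$. Since $200\le\Lambda/m\le\max\{5\Lambda/d,400\}$, maximality of $L$ gives
$$mL\ge\frac{c\Lambda}{\log(\Lambda/m)}\ge c\,q_{n,d}.$$

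Let $\varepsilon=\|g\|/\sqrt m\ge\Lambda^{-3/2}$. Choose orthonormal coordinates in which $g$ consists of $m$ blocks $(0,0,\varepsilon)$ followed by zeros. Let $\mathcal P$ be a product of $m$ valleys, each translated to start at the origin, with the remaining coordinates fixed at $0$.

The last valley has $r_{2L}=\rho:=\lceil n^{1/8}\rceil$. The radius $r_{2L}$ of any other valley equals the radius $r_0$ of the next one. All radii then lie in $[\rho,2n^{1/4}]$, while $m,L,J$ and $1/\varepsilon$ are bounded by fixed powers of $\Lambda$. For large $n$, the requirements of Section 3.1 hold and $\mathcal P$ lies in the ball of radius $n$.

Run the valleys one after another, so that the last one finishes at step $n$. This is possible because the total duration is at most $8\sqrt n+2LmJ\le n$. Outside its own turn, a block receives its exact gradient. In particular, it stays at the origin until its turn begins.

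Property 1 holds because only one block is random at each step. Only rises and landings are biased, and their total bias is at most $2LmJ\cdot4/\rho\le1/100$. This is Property 2.

Consider a valley other than the last, with smallest radius $r=r_{2L}$. The time remaining after its turn is at most $2r^2/K+2LmJ\le r^2$, and $a_{2L}\le2/(Kr)$. By Claims 3.3 and 3.5, any valley that does not fail contributes at least $L-4/K^2\ge L/2$ to the final objective. Every other valley contributes at least $0$.

By Lemma 3.4 and Markov's inequality, at least half of the valleys succeed with probability at least $0.84$. In that case $\langle g,p_{n+1}\rangle\ge mL/4$, which is Property 3. $\square$

### 3.3 Smooth functions and decreasing step sizes

*Proof of Theorem 3.1.* Let $n=\lfloor T^{1/8}\rfloor$, $s=\sigma/7$ and $g=\nabla f(0)/s$. For large $T$, Proposition 3.2 applies and $X=s\eta_T\mathcal P$ lies in the unit ball. Since $\langle\nabla f(0),\cdot\rangle\ge0$ on $X$, the origin minimizes $f$ over $X$.

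During the first $T-n$ steps the oracle returns the exact gradient, and the iterate stays at $0$. At time $t=T-n+j$, suppose that $x_t=s\eta_Tp_j$. The response
$$\tilde g_t=s\,\frac{\eta_T}{\eta_t}\,g_j$$
would give $x_{t+1}=s\eta_Tp_{j+1}$. Let $\delta_t=\nabla f(x_t)-\mathbb E[\tilde g_t\mid\text{past}]$ be its bias. All three schedules satisfy $1-n/T\le\eta_T/\eta_t\le1$ and $\eta_T\le\gamma/\sqrt T$. Hence, for large $T$,
$$\frac1s\sum_t\|\delta_t\|\le\beta\eta_Tn^2+\frac{\|g\|n^2}{T}+\frac1{100}\le\frac1{10}.$$

Draw a fresh Bernoulli variable $B_t$ with mean $\|\delta_t\|/s$ and return
$$\hat g_t=\tilde g_t+sB_t\,\frac{\delta_t}{\|\delta_t\|},$$
omitting the last term if $\delta_t=0$. This response is exactly unbiased, and its noise is at most $6s+s=\sigma$. After the first $t$ with $B_t=1$, return exact gradients.

With probability at least $3/4-1/10$, every $B_t$ vanishes and the event in Property 3 occurs. Convexity then gives
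$$f(x_{T+1})-f(0)\ge\langle\nabla f(0),x_{T+1}\rangle=s^2\eta_T\langle g,p_{n+1}\rangle\ge c\,\sigma^2\eta_Tq_{n,d}.$$
Finally, $q_{n,d}\ge q_{T,d}/9$ for large $T$. $\square$

**Remark 3.6.** For a linear function, the loss is caused by projecting at every step. Given the same responses, the point $\Pi_X(x_1-\eta\sum_t\hat g_t)$ of dual averaging (Nesterov, 2009) minimizes $\langle\sum_t\hat g_t,x\rangle+\|x-x_1\|^2/(2\eta)$ over $X$. Comparing it with a minimizer of $f$ bounds its expected error by $D^2/(2\eta T)+D\sigma/\sqrt T$ in every dimension, where $D$ is the diameter of $X$.

## 4 Upper bound in two dimensions

**Theorem 4.1.** Let $X\subset\mathbb R^2$ be compact and convex with diameter at most $D$, and let $f$ be linear. Run SGD from any $x_1\in X$ with a fixed step size $\eta$ and any oracle satisfying $\|\hat g_t\|\le G$. Then for all $u>0$,
$$\Pr\left[f(x_{T+1})-\min_Xf\ge u\Big(\eta G^2+\frac{D^2}{\eta T}\Big)\right]\le Ce^{-c\sqrt u}.$$
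In particular, the expected error is $O(\eta G^2+D^2/(\eta T))$.

**Corollary 4.2.** Consider linear functions on closed convex subsets of the unit ball of $\mathbb R^d$, with $\|\hat g_t\|\le1$ and $\eta=1/\sqrt T$. For $T$ above an absolute constant, the worst-case expected error of the final iterate is $\Theta(1/\sqrt T)$ if $d\le2$ and $\Theta(q_{T,d}/\sqrt T)$ if $d\ge3$.

*Proof.* For $d\ge3$, combine Theorem 3.1, taking $\|\nabla f\|=\sigma=1/2$, with a rescaling of Theorem 2.3. For $d\le2$, the upper bound is Theorem 4.1. For the lower bound, take $f(x)=x/2$ on $[0,1]$ with $\hat g_t\in\{\pm1\}$. The last response is $-1$ with probability $1/4$, and then $x_{T+1}\ge\eta$. $\square$

### 4.1 Assumptions

Replace $G$ by $\max\{G,D/(\eta\sqrt T)\}$ and rescale. We may then assume that
$$\eta=1,\qquad\|\hat g_t\|\le1,\qquad D^2\le T.$$
We call such an instance *normalized*, and write its iterates as $p_t=(z_t,h_t)$ for $0\le t\le T$. Choose coordinates so that the origin is a minimizer and $f(z,h)=\varepsilon h$ with $0<\varepsilon\le1$. Write $\hat g_t=(0,\varepsilon)-\xi_t$. The $\xi_t$ are martingale differences of norm at most $2$.

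Let $H(z)=\min\{h:(z,h)\in X\}$ be the floor of $X$, and let $F=\varepsilon H$. These functions are convex and continuous, with minimum $0$ at $z=0$. We write $F'$ for the right derivative.

Denote the displacement caused by the projection by
$$p_{t+1}-(p_t-\hat g_t)=(-P_t,J_t).$$
We call $t$ a *floor step* if $J_t>0$. At a floor step, $(P_t,-J_t)$ is normal at $p_{t+1}$. Hence $h_{t+1}=H(z_{t+1})$ and $P_t/J_t\in\partial H(z_{t+1})$.

Fix an arbitrary $T_{\max}$. Let $Q(u)$ be the supremum of $\Pr[f(p_T)\ge u]$ over normalized instances with $T\le T_{\max}$. If $t\ge T/2$, the first $t$ steps become a normalized instance after shrinking space and gradients by $\sqrt2$. Therefore
$$\Pr[f(p_t)\ge v]\le Q(v/2)\qquad\text{for }T/2\le t\le T.\tag{2}$$

### 4.2 Preliminary on martingales

We use the maximal Azuma–Hoeffding inequality. If a martingale starts at $0$ and its increments are bounded in absolute value by deterministic numbers $b_t$, then it ever reaches $x>0$ with probability at most $\exp(-x^2/(2\sum_tb_t^2))$.

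### 4.3 Analysis

We first show that a large final error forces a recent visit to a high part of the floor. If the floor gains much of its height at one scale, a drift argument makes such a visit unlikely. Otherwise the noise must have pushed in one direction at many scales, which is also unlikely.

Throughout, $u$ exceeds a large absolute constant. We may assume $u\le\varepsilon\sqrt T$, since $f\le\varepsilon D$ on $X$. Put
$$U=u^{3/2},\qquad N=\lceil2U/\varepsilon^2\rceil\le T/4,\qquad t_0=T-N .$$
Call a time $t$ *bad* if $f(p_t)>U$, and *good* otherwise.

**Lemma 4.3.** Outside an event of probability $Q(U/2)+2e^{-c\sqrt u}$, the inequality $f(p_T)\ge u$ implies that $F(z_t)\ge u/2$ for some $t\in[t_0,T]$.

*Proof.* We use (2) and Azuma's inequality, noting that $\varepsilon^2N\le3U$. Outside an event of the stated probability, $t_0$ is good and all partial sums of the vertical components of $\varepsilon\xi_t$, starting from $t_0$, are at most $u/4$ in absolute value.

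If there were no floor step in $[t_0,T)$, we would have $f(p_T)\le U-\varepsilon^2N+u/4<0$, which is impossible. Let $p_t$ be the result of the last floor step. Later projections do not raise the iterate, so $f(p_T)\le F(z_t)+u/2$. $\square$

By symmetry it suffices to treat visits with $z_t>0$. Let $a>0$ satisfy $F(a)=u/2$. If there is no such $a$, there are no such visits. Define
$$E=\{z_t\ge a\text{ for some }t\in[t_0,T]\},\qquad s(b)=\min\{F'(b),\varepsilon\}\quad(0\le b<a).$$

**Claim 4.4.** Let $0\le b<a$ and $0\le m\le s(b)/\varepsilon$, and let
$$\mathcal K=\{(z,h)\in X:z+mh\le b+mH(b)\}.$$
For $p\in X$ and $\bar p=\Pi_{\mathcal K}(p)$, the vertical component of $p-\bar p$ is at least $m\|p-\bar p\|/\sqrt2$.

*Proof.* Assume $p\notin\mathcal K$ and put $p_b=(b,H(b))$. The segment from $\bar p$ to $p$ lies in $X$, so $\bar p$ is on the line $z+mh=b+mH(b)$. Points of this line below $p_b$ are outside $X$. Thus $\bar p=p_b+\theta(-m,1)$ with $\theta\ge0$.

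Write $p-\bar p=\alpha(1,m)+\alpha'(-m,1)$, where $\alpha>0$. If $\theta>0$, then $\langle p-\bar p,p_b-\bar p\rangle\le0$ gives $\alpha'\ge0$. If $\theta=0$ and $\alpha'<0$, then $p$ lies to the right of $p_b$ and strictly below the line of slope $m$ through $p_b$. This contradicts $m\le H'(b)$.

So $\alpha'\ge0$. The vertical component is $\alpha m+\alpha'\ge m(\alpha+\alpha')$, while $\|p-\bar p\|\le\sqrt2(\alpha+\alpha')$. $\square$

**Lemma 4.5 (One scale).** Suppose that some $b\in[0,a)$ satisfies either

- $s(b)(a-b)\ge\sqrt u$, or
- $F'(b)\ge\varepsilon$ and $F(a)-F(b)\ge\sqrt u$.

Then $\Pr[E]\le Ce^{-c\sqrt u}$.

*Proof.* We use an exponential drift argument in the manner of Hajek (1982). Let $s=s(b)$ and $m=s/\varepsilon$, and let $r$ be the distance to the set $\mathcal K$ of Claim 4.4. In both cases, every point of $X$ with $z\ge a$ satisfies
$$sr\ge\frac{s\,[a-b+m(H(a)-H(b))]}{\sqrt2}\ge\sqrt{u/2}.$$
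In particular $sD\ge16$, and hence $sT\ge16D$.

Put $\tilde r=\sqrt{r^2+s^{-2}}$, which changes by at most $1$ per step. We have
$$r(p_{t+1})^2\le r(p_t)^2-2\langle\hat g_t,p_t-\bar p_t\rangle+1.$$
By concavity of the square root and Claim 4.4, the drift of $\tilde r$ is at most $(1-\sqrt2\,sr)/(2\tilde r)$. This is always at most $s/2$, and it is at most $-s/4$ when $r\ge2/s$.

Let $V_t=\exp(s\tilde r(p_t)/8)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $V_t\le2$ when $r<2/s$, we obtain
$$\mathbb E[V_{t+1}\mid\text{past}]\le(1-s^2/64)V_t+s^2/4 .$$
Since $t_0\ge T/2$, it follows that
$$\mathbb EV_{t_0}\le\exp\Big(\frac{sD+1}8-\frac{s^2T}{128}\Big)+16\le18.$$
On $[t_0,T]$, the process $V_t+(T-t)s^2/4$ is a nonnegative supermartingale. Its maximal inequality gives $\Pr[E]\le(18+s^2N/4)e^{-\sqrt u/12}$. Finally, $s^2N\le3U$. $\square$

**Lemma 4.6 (Many scales).** If no $b$ is as in Lemma 4.5, then $\Pr[E]\le e^{-cu}+400\,Q(U/2)$.

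*Proof.* **Step 1: choosing the scales.** For $j\ge1$ let
$$\rho_j=2^{-j}a,\qquad s_j=s(a-\rho_j),\qquad\kappa_j=s_j\rho_j,$$
and let $s_*=\sup_{b<a}s(b)\in(0,\varepsilon]$. By hypothesis, $\kappa_j<\sqrt u$, and the part of $[0,a]$ where $F'\ge\varepsilon$ contributes at most $\sqrt u$ to $F(a)$. Since $s(\cdot)$ is nondecreasing,
$$u/2=F(a)\le\sqrt u+\sum_{j\ge1}\kappa_j.$$

Keep only the finite set of scales
$$\mathcal J=\{j:\ \rho_j\ge u^4/s_*\ \text{ and }\ s_j\ge u^2/a\}.$$
A scale violating the first condition has $\kappa_j\le\min\{\sqrt u,s_*\rho_j\}$ with $s_*\rho_j<u^4$. A scale violating the second has $\kappa_j\le\min\{\sqrt u,u^22^{-j}\}$. These terms sum to $O(\sqrt u\log u)$. Hence
$$S:=\sum_{j\in\mathcal J}\kappa_j\ge u/4.$$
For $j\in\mathcal J$ put $\tau_j=\lceil\rho_j/s_j\rceil$. Since $\rho_j/s_j=\rho_j^2/\kappa_j=\kappa_j/s_j^2$ and $a^2\le T$, we have $N\le\tau_j\le T/4$ and $\rho_j\le s_j\tau_j\le2\rho_j$.

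**Step 2: a potential for one scale.** Fix $j\in\mathcal J$ and drop the index. Put $b=a-\rho$ and $m=s/(4\varepsilon)$. Let $r$ be the distance to $\mathcal K_0=X\cap\{z\le0\}$, and let
$$Y=\frac{r^2-a^2}{2a}.$$
The function $Y$ is convex, and its gradient $(p-\Pi_{\mathcal K_0}p)/a$ is $(1/a)$-Lipschitz. On $X$ we have $z^+\le r\le z^++h$. We also have $\partial_hY\ge0$ on $X$, by Claim 4.4 with both of its parameters equal to zero.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\rho/4]$ and to $1$ on $[-\rho/8,\infty)$, with $\chi'\le C/\rho$ and $|\chi''|\le C/\rho^2$. Define
$$\psi(h)=\min\{h+1,\,2U/\varepsilon\},\qquad\varphi=Y+m\,\chi(Y)\,\psi(h).$$
Since $\rho\ge u^4/\varepsilon$, we have $\psi\le C\rho/u^2$.

*The projection does not increase $\varphi$.* Let $y=p_t-\hat g_t$, let $p'=(z',h')=p_{t+1}$, and write $P,J$ for $P_t,J_t$. We have $Y(p')\le Y(y)$. With $h_y\ge-1$ the height of $y$, we also have $\psi(h_y)\ge0$ and $\psi(h')\le\psi(h_y)+J^+$. It therefore suffices to show that
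$$Y(y)\ge Y(p')+mJ\qquad\text{whenever }J>0\text{ and }\chi(Y(p'))>0.$$

In this case $z'>b$. Indeed, a floor point with $z'\le b$ has $r\le b+u/(2\varepsilon)\le a-\rho/2$, and so $Y\le-\rho/4$. The slope $\mu=P/J\in\partial H(z')$ then satisfies
$$\mu z'-H(z')\ge\mu b-H(b)\ge\frac{sa/2-u/2}{\varepsilon}\ge ma,$$
where we used $sa\ge u^2$. The point $\Pi_{\mathcal K_0}p'$ has $z\le0$ and $h\ge0$, and $P\ge0$. By convexity of $Y$,
$$Y(y)-Y(p')\ge\langle\nabla Y(p'),(P,-J)\rangle\ge\frac{Pz'-Jh'}a\ge mJ .$$

*The gradient step.* Suppose $\varphi(p_t)<\rho$. Then $Y(p_t)<\rho$, so $\|\nabla Y(p_t)\|\le2$. Let $\psi'=\mathbf 1\{h_t+1<2U/\varepsilon\}$. Taylor's formula for $Y$ and $\chi$, together with concavity of $\psi$, gives
$$\varphi(y)\le\varphi(p_t)-\langle v_t,\hat g_t\rangle+C\Big(\frac1a+\frac m\rho+\frac{mU}{\varepsilon\rho^2}\Big),$$
where
$$v_t=(1+m\chi'\psi)\nabla Y+(0,\,m\chi\psi')$$
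is evaluated at $p_t$. By the definition of $\mathcal J$, the error term is at most $Cs/u^2$. Moreover $\|v_t\|\le5$ and $\langle v_t,(0,\varepsilon)\rangle\ge s\chi\psi'/4$.

Put $\Phi_t=\min\{\varphi(p_t),\rho\}$, and set $v_t=0$ when $\varphi(p_t)\ge\rho$. At every time we obtain
$$\Phi_{t+1}-\Phi_t\le\langle v_t,\xi_t\rangle-\Delta_t+\frac{Cs}{u^2},\qquad \Delta_t=\frac s4\,\chi\psi'\,\mathbf 1\{\varphi(p_t)<\rho\}\ge0.\tag{3}$$

At a good time, $z_t\le a+U/s_*$ and $h_t\le U/s_*$. Hence $\varphi(p_t)\le C\rho/u^2$ and $\psi'=1$. Depending on whether $Y(p_t)\ge-\rho/8$, a good time therefore satisfies
$$\big(\Delta_t=s/4\ \text{ and }\ \Phi_t\le C\rho/u^2\big)\qquad\text{or}\qquad\Phi_t\le-\rho/10.\tag{4}$$

**Step 3: the noise required at one scale.** Let $\theta$ be the first $t\in[t_0,T]$ with $z_t\ge a$, and let $\theta=T$ if there is none. Let $I=\{t_0-\tau,\dots,t_0-1\}$. Define weights $w_t$ that equal $1/\tau,2/\tau,\dots,1$ on $I$, vanish before $I$, and equal $1$ after $I$. Put
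$$Z=\sum_{t<\theta}w_t\langle v_t,\xi_t\rangle .$$
Summation by parts gives
$$\sum_{t<\theta}w_t(\Phi_{t+1}-\Phi_t)=\Phi_\theta-\frac1\tau\sum_{t\in I}\Phi_t.$$
On $E$ we have $\Phi_\theta\ge0$. So (3) and $N\le\tau$ yield
$$Z\ge\sum_{t\in I}\Big(w_t\Delta_t-\frac{\Phi_t}\tau\Big)-\frac{Cs\tau}{u^2}.$$
By (4), a good time contributes at least $w_ts/20-Cs/u^2$ to the sum. A bad time contributes at least $-\rho/\tau\ge-s$. Let $B$ be the fraction of bad times in $I$. Since $\sum_{t\in I}w_t\ge\tau/2$, we conclude that
$$Z\ge\rho/50-4\rho B\qquad\text{on }E.\tag{5}$$

**Step 4: adding the scales.** Restore the index $j$. By (5), on $E$,
$$\sum_{j\in\mathcal J}s_jZ_j\ge\frac S{50}-4\sum_{j\in\mathcal J}\kappa_jB_j .$$
By (2), $\mathbb EB_j\le Q(U/2)$. Markov's inequality shows that the subtracted term exceeds $S/100$ with probability at most $400\,Q(U/2)$.

The left side is the terminal value of a martingale. Its increment at time $t$ is at most $10\sum_js_j\mathbf 1\{t\ge t_0-\tau_j\}$ in absolute value. The squares of these bounds sum to at most
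$$200\sum_{i\le j}s_is_j(\tau_j+N)\le800\sum_{i\le j}s_i\rho_j\le1600\sum_is_i\rho_i=1600\,S,$$
where $i,j$ range over $\mathcal J$. By Azuma's inequality, the martingale reaches $S/100$ with probability at most $e^{-cS}$. Since $S\ge u/4$, the lemma follows. $\square$

*Proof of Theorem 4.1.* Apply Lemma 4.3, and then Lemma 4.5 or Lemma 4.6 on each side of the origin. There are absolute constants $c_1,C_1$ such that, for all large $u$,
$$Q(u)\le C_1e^{-c_1\sqrt u}+801\,Q(u^{3/2}/2).$$
Let $A=\sup_{u>0}e^{c_1\sqrt u}Q(u)$. This is finite, because $Q(u)=0$ for $u>\sqrt{T_{\max}}$. For $u$ above an absolute constant $u_1$, the recursion gives
$$e^{c_1\sqrt u}Q(u)\le C_1+801\,A\,e^{c_1\sqrt u-c_1u^{3/4}/\sqrt2}\le C_1+A/2 .$$
Hence $A\le\max\{e^{c_1\sqrt{u_1}},2C_1\}$, a bound that does not depend on $T_{\max}$. Undoing the normalization gives the tail bound, and integrating it gives the bound in expectation. $\square$

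## 5 Conclusion

For linear functions, the standard fixed step size and bounded adaptive noise, the upper bound of Liu and Lu extends by exactly one dimension. From dimension three on, linear functions are as hard for the final iterate as general Lipschitz convex functions. The same lower bound applies to every smooth convex objective with a nonzero gradient, under each standard schedule.

Our polytopes depend on the horizon, and our noise depends on the time and on the current iterate. We do not know whether independent but non-identically distributed bounded noise can cause an unbounded loss in fixed dimension. We also leave open the planar upper bound for decreasing step sizes.

## References

- G. Beretta, T. Cesari, R. Colomboni, A. Paudice (2026a). New bounds for the last iterate of the stochastic subgradient method. arXiv:2606.24879.
- G. Beretta, T. Cesari, R. Colomboni, A. Paudice (2026b). A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.
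- G. Beretta, T. Cesari, R. Colomboni, A. Paudice (2026c). Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922.
- T. Cesari, R. Colomboni (2026). Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644.
- B. Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.
- P. Jain, D. Nagaraj, P. Netrapalli (2019). Making the last iterate of SGD information theoretically optimal. *COLT*.
- T. Koren, S. Segal (2020). Open problem: Tight convergence of SGD in constant dimension. *COLT*.
- D. Liu, Z. Lu (2021). The convergence rate of SGD's final iterate: Analysis on dimension dependence. arXiv:2106.14588.
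- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19.
- Y. Nesterov (2009). Primal-dual subgradient methods for convex problems. *Mathematical Programming* 120.
- A. Rakhlin, O. Shamir, K. Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*.
- O. Shamir, T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.
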